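# A Short Proof of the Cascade Formulas for Bayesian Learning with Random Arrivals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Le, Subramanian and Berry studied Bayesian learning with binary symmetric signals when agents arrive at random and only purchases are recorded. For two sequences of arrival probabilities, they found the probability of a wrong cascade and the expected time until a cascade in closed form. We derive all four formulas from one counting identity. A history avoids a cascade exactly when each purchase falls in its own interval, and these intervals lie end to end, so such histories are counted by a product. The argument uses no recursion or linear system, and it covers every positive arrival probability and both values of the item. We deduce that neither quantity is monotone in the arrival probability. We also show that, for sufficiently weak signals, a not-buy cascade is the likelier outcome for more than half of all arrival probabilities.**

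## I. Introduction

An on-line store may display its sales without revealing how many visitors looked at an item and left. A period with no sale is then ambiguous, since there may have been no visitor at all. Le, Subramanian and Berry [1] added this ambiguity to the observational learning framework of [2], [3]. In that framework, agents eventually enter an *information cascade* and act without regard to their private signals. Herrera and Hörner [4] had earlier studied a related model with random arrivals and one unobserved action.

In [1], the public belief is a random walk with steps $+1$ and $-y$, stopped on leaving $[-1,1]$. The weight $y$ depends on the arrival probability. The main result, stated there as Propositions 1–4, gives the wrong cascade probability and the expected time until a cascade for $y=1/l$ and $y=(l-1)/l$. The method is to identify the finite state space of the walk and solve linear equations on it, with the details in five appendices of [5]. The qualitative conclusions of [1] are drawn from these formulas and from numerical solutions.

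The closest later work is that of Poojary and Berry [6], whose model of fake agents produces the mirror image of this walk. They split its paths into stages and express the cascade probability through an infinite recursion, with a second recursion for the stage lengths. For irrational $y$, unrolling their recursion gives our series (3), so that series is not new in this case. Their enumeration does not give the formulas of [1], which concern rational $y$, where the walk can return exactly to a boundary. They also do not compute the expected time. Wu, Poojary and Berry [7] treat a walk in a narrower interval. They group paths by the number of steps of one kind and obtain the same exponent as in (3). Their surviving path is unique when the step ratio is irrational, and rational ratios need a separate renewal argument.

In this paper we do not track the position of the walk. We record instead the number of empty slots before each purchase, which is a standard way to encode a lattice path (see [8]). Normally these numbers are hard to count because they must be nondecreasing. Our observation is that here the constraint holds automatically. This yields one identity, (2), which is the same for rational and irrational $y$. One value of its free parameter gives the cascade probability. Another, together with Wald's identity [9], gives the expected time.

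Section II recalls the model, and Section III proves the identity. Sections IV-A and IV-B complete the proof of the four formulas of [1], and Section IV-C derives the qualitative conclusions. Section V concludes. The proofs use no result from [1]–[8].

## II. Model

We use the model of [1]. An item has an unknown value $V$, which is good ($G$) or bad ($B$) with equal probability. In each slot $n=1,2,\ldots$, an agent arrives with probability $a\in(0,1]$, independently of everything else. The agent receives a private signal, high or low. Given $V$, the signals are independent, and each matches $V$ with probability $p\in(1/2,1)$. Let $q=1-p$.

Buying pays $1/2$ if $V=G$ and $-1/2$ if $V=B$, while declining pays $0$. The public record shows $Y$ for a slot with a purchase and $E$ for any other slot. Each agent maximizes her expected pay-off given her signal and the record so far. As in [1], an indifferent agent follows her signal. A *$Y$ cascade* occurs when agents buy regardless of their signals, and an *$N$ cascade* when they decline regardless of their signals.

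Unless stated otherwise, probabilities are conditioned on $V$. Let $r=p$ if $V=G$ and $r=q$ if $V=B$, and write

$$\alpha=ar,\qquad \beta=1-\alpha,\qquad x=\alpha\beta .$$

Let $P_N$ be the probability of an $N$ cascade, and let $\tau$ be the number of slots before a cascade begins.

## III. Bayesian Updates and Purchase Windows

### A. The public belief as a random walk

We begin with the usual reduction to a random walk, as in [1]. Set $X_n=Y$ if an agent with a high signal arrives in slot $n$, and $X_n=E$ otherwise. The $X_n$ are i.i.d. with $\mathbb P(X_n=Y)=\alpha$. Define

$$y=\frac{\log\big((1-aq)/(1-ap)\big)}{\log(p/q)},\qquad t=\frac1y. \tag{1}$$

As $a$ increases from $0$ to $1$, so does $y$. Let $h_0=0$, and let $h_n-h_{n-1}$ be $1$ if $X_n=Y$ and $-y$ if $X_n=E$.

**Lemma 1.** *The time $\tau$ is the first $n$ with $|h_n|>1$. The cascade is permanent, and it is of type $Y$ if $h_\tau>1$ and of type $N$ if $h_\tau<-1$. Moreover, $\mathbb E\tau<\infty$.*

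*Proof.* While agents follow their signals, the record is $X_1,\ldots,X_n$. By (1), its likelihood ratio for $G$ against $B$ is $(p/q)^{h_n}$. A private signal multiplies this ratio by $(p/q)^{\pm1}$. So the next agent follows her signal if $|h_n|\le1$, always buys if $h_n>1$, and always declines if $h_n<-1$. In the last two cases the law of the next observation does not depend on $V$, so the ratio never changes again.

Any block $YYY$ forces the walk out of $[-1,1]$. Hence $\mathbb P(\tau>3n)\le(1-\alpha^3)^n$. ☐

The wrong cascade probability is therefore $P_N$ when $V=G$ and $1-P_N$ when $V=B$.

### B. One window for each purchase

Call the $j$th $Y$ in the infinite sequence $X_1,X_2,\ldots$ the *$j$th purchase*, and let $T_j$ be the total number of $E$'s before it. Define the *$j$th window* by

$$I_j=[(j-1)t,\ jt].$$

The $j$th purchase is *early* if $T_j<(j-1)t$ and *late* if $T_j>jt$. Let $K$ be the first $j$ with $T_j\notin I_j$. Let $w_j$ be the number of integers in $I_j$, and put $W_j=w_1\cdots w_j$, with $W_0=1$.

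**Lemma 2.**

*1) Almost surely $K$ is finite. If the $K$th purchase is late, an $N$ cascade begins after exactly $K-1$ purchases. If it is early, a $Y$ cascade begins after exactly $K$ purchases.*

*2) For all integers $j\ge0$ and $m\ge jt$,*

$$\mathbb P(K>j,\ T_{j+1}\ge m)=W_j\,\alpha^j\beta^m. \tag{2}$$

*Proof.* 1) The walk decreases between purchases. Just before the $j$th purchase it equals $j-1-yT_j$, which is below $-1$ exactly when that purchase is late. Just after, it equals $j-yT_j$, which is above $1$ exactly when that purchase is early. The claim now follows from Lemma 1.

2) Choose integers $n_1\in I_1,\ldots,n_j\in I_j$, in any of the $W_j$ possible ways. Since the windows lie end to end, automatically $0\le n_1\le\cdots\le n_j\le m$. So the event $\{T_1=n_1,\ldots,T_j=n_j,\ T_{j+1}\ge m\}$ says that $X_1,X_2,\ldots$ begins with one particular word, made of $j$ letters $Y$ and $m$ letters $E$. These $W_j$ events are disjoint, and each has probability $\alpha^j\beta^m$. ☐

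## IV. Results

### A. Probability of a wrong cascade

Parts 2) and 3) below, with $V=G$, are Propositions 1 and 2 of [1].

**Proposition 1.** *For either value of $V$:*

*1) For every $a\in(0,1]$,*

$$P_N=\sum_{j\ge0}W_j\,\alpha^j\beta^{\lfloor (j+1)t\rfloor+1}. \tag{3}$$

*2) If $y=1/l$ for an integer $l\ge1$, then*

$$P_N=\frac{\beta^{l+1}}{1-(l+1)\alpha\beta^l}. \tag{4}$$

*3) If $y=(l-1)/l$ for an integer $l\ge3$, then*

$$P_N=\frac{\beta^2\left[2\frac{1-x^{l-2}}{1-x}+2\alpha^{l-2}\beta^{l-1}-1\right]}{1-4\alpha^{l-1}\beta^l}. \tag{5}$$

*Proof.* 1) With $m=\lfloor(j+1)t\rfloor+1$, the event in (2) says that $K=j+1$ and this purchase is late. Sum over $j$.

For the other parts, let $y=k/l$ with $k,l$ positive integers. Then $I_{j+k}=I_j+l$, so replacing $j$ by $j+k$ multiplies a term of (3) by

$$\rho=W_k\,\alpha^k\beta^l.$$

The series converges, so $\rho<1$, and $(1-\rho)P_N$ is the sum of its first $k$ terms.

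2) Here $k=1$ and $W_1=l+1$, and the first term is $\beta^{l+1}$.

3) Here $k=l-1$ and $jt=j+j/k$. The integers in $I_1$ are $0$ and $1$, and those in $I_k$ are $k$ and $k+1$. For $1<j<k$, the only integer in $I_j$ is $j$. Thus $W_j=2$ for $0<j<k$, and $W_k=4$. Put $z=x^{l-2}$ and $s=(1-z)/(1-x)$. Then $\rho=4\beta xz$, and

$$(1-\rho)P_N=\beta^2\Big(1+2\sum_{j=1}^{l-3}x^j+2\beta z\Big)=\beta^2(2s-1+2\beta z),$$

which is (5). ☐

### B. Expected time until a cascade

We now take the smallest $m$ allowed in (2). Define

$$F=\sum_{j\ge0}W_j\,\alpha^j\beta^{\lceil jt\rceil}. \tag{6}$$

Parts 2) and 3) below, with $V=G$, are Propositions 3 and 4 of [1].

**Proposition 2.** *For either value of $V$:*

*1) For every $a\in(0,1]$,*

$$\alpha\,\mathbb E\tau=1+F-2P_N. \tag{7}$$

*2) If $y=1/l$ for an integer $l\ge1$, then*

$$\mathbb E\tau=\frac{2-(l+1)\beta^l+(l-1)\beta^{l+1}}{\alpha\,[1-(l+1)\alpha\beta^l]}. \tag{8}$$

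*3) If $y=(l-1)/l$ for an integer $l\ge3$, then*

$$\mathbb E\tau=\frac{2\frac{1-x^l}{1-x}+2\beta\frac{x-x^{l-1}}{1-x}+2\alpha^{l-2}\beta^l}{1-4\alpha^{l-1}\beta^l}. \tag{9}$$

*Proof.* 1) With $m=\lceil jt\rceil$, the event in (2) says that either $K>j+1$, or $K=j+1$ and this purchase is late. Summing over $j$ gives $F=\mathbb EK-1+P_N$.

By Lemma 2, the expected number of purchases in the first $\tau$ slots is $\mathbb EK-P_N$. Since $\{\tau\ge n\}$ is independent of $X_n$, this number also equals $\sum_n\mathbb P(\tau\ge n,\,X_n=Y)=\alpha\,\mathbb E\tau$, which is Wald's identity. Eliminating $\mathbb EK$ gives (7).

When $y=k/l$, the same shift as before shows that $(1-\rho)F$ is the sum of the first $k$ terms of (6).

2) Here $(1-\rho)F=1$, so $\alpha(1-\rho)\mathbb E\tau=2-\rho-2\beta^{l+1}$. Substituting $\rho=(l+1)(\beta^l-\beta^{l+1})$ on the right gives (8).

3) With $z$ and $s$ as before, $(1-\rho)F=1+2\beta xs$. Using (7), and then $z=1-(1-x)s$, we get

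$$\begin{aligned}
\alpha(1-\rho)\mathbb E\tau&=2\left[1+\beta^2+\beta^2(\alpha-2)s-2\beta^2z\right]\\
&=2\alpha\left[1+\beta+\beta^2(1-2\beta)s\right].
\end{aligned}$$

The numerator of (9) is $2[1+x+x^2s+\beta xs+\beta^2z]$. The same substitution for $z$ turns it into $2[1+\beta+\beta^2(1-2\beta)s]$, as required. ☐

This completes the proof of the four formulas.

### C. Dependence on the arrival probability

Since (3) and (7) hold for all $a$, the limits that [1] takes along its two sequences can be taken without restriction. The two limits of $P_N$ below also appear, for the mirrored walk, in [6].

**Proposition 3.** *Fix $p\in(1/2,1)$ and either value of $V$.*

*1) As $a\downarrow0$, we have $\mathbb E\tau\to\infty$ and $P_N\to1/(e^c-c)$, where $c=r\log(p/q)/(p-q)$.*

*2) As $a\uparrow1$,*

$$P_N\to\frac{(1-r)^2(1+pq)}{1-pq},\qquad \mathbb E\tau\to\frac{2\,[1+(1-r)pq]}{1-pq}. \tag{10}$$

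*Both limits are strictly below the corresponding values at $a=1$.*

*3) Neither the wrong cascade probability nor $\mathbb E\tau$ is monotone in $a\in(0,1]$.*

*Proof.* 1) By (1), $t\to\infty$ and $\alpha t\to c$. Since $|w_j-t|\le1$, the $j$th term of (3) tends to $c^je^{-(j+1)c}$. That term is at most $[(t+1)\alpha\beta^t]^j$, and the bracket tends to $ce^{-c}<1$. Dominated convergence gives the limit of $P_N$. An $N$ cascade takes more than $t$ slots, so $\mathbb E\tau\ge tP_N\to\infty$.

2) For $1<t<2$ we have $w_j\le2$, so the $j$th terms of (3) and (6) are at most $(2x)^j\le2^{-j}$. For $j=0$ these terms are $\beta^2$ and $1$. For $j\ge1$ with $(j+1)(t-1)<1$, they are $2\beta^2x^j$ and $2\beta x^j$. Summing, with an error $O(2^{-1/(t-1)})$ from the remaining terms, and using $t-1=O(1-a)$, we obtain

$$P_N=f(\alpha)+o(1-a),\qquad F=1+\frac{2\beta x}{1-x}+o(1-a), \tag{11}$$

where $f(\alpha)=\beta^2(1+x)/(1-x)$. Now (7) gives $\mathbb E\tau=2(1+\beta x)/(1-x)+o(1)$, and (10) follows.

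At $a=1$, formulas (4) and (8) give $P_N=\beta^2/(1-2x)$ and $\mathbb E\tau=2/(1-2x)$. These exceed the limits because

$$(1+\beta x)(1-2x)<(1+x)(1-2x)<1-x.$$

3) Since $\beta(1-2\alpha)<\beta<1-x^2$,

$$\frac{f'(\alpha)}{f(\alpha)}=-\frac2\beta+\frac{2(1-2\alpha)}{1-x^2}<0.$$

So by (11), $P_N$ exceeds its limit $f(r)$ at some $a<1$. By 1), $\mathbb E\tau$ also exceeds its limit in (10) at some $a<1$. Each quantity therefore falls somewhere in $(0,1)$, and by 2) each rises at $a=1$. Finally, $1-P_N$ is monotone only if $P_N$ is. ☐

For $V=G$, the second limit in (10) equals $2+2(1+q)pq/(1-pq)$. The text following Proposition 4 of [1] prints $p$ in place of $1+q$. The value given here is the one that follows from (9).

Part 2) also shows that a small uncertainty about arrivals favors buying. At $a=1$, the value of $P_N$ is $q^2/(p^2+q^2)$ for $V=G$ and $p^2/(p^2+q^2)$ for $V=B$. These average to $1/2$, and both drop when $a$ is slightly below $1$. A $Y$ cascade is then the likelier outcome, both given $V=G$ and on average over $V$. This need not hold given $V=B$, as (10) shows for $p$ near $1$.

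We turn last to weak signals, a case that [1] illustrates numerically.

**Proposition 4.** *For all $p>1/2$ sufficiently close to $1/2$, the set of $a\in(0,1]$ at which $P_N>1/2$ for both values of $V$ has Lebesgue measure greater than $1/2$.*

*Proof.* Let $n>t$ be an integer. For $j\ge0$, consider the event that $(i-1)n\le T_i<in$ for all $1\le i\le j$ and that $T_{j+1}\ge(j+1)n$. On this event none of the first $j+1$ purchases is early and the last of them is late, so an $N$ cascade occurs. These events are disjoint, and the count in Lemma 2 gives them probabilities $(n\alpha)^j\beta^{(j+1)n}$. Hence

$$P_N\ge\frac{\beta^n}{1-n\alpha\beta^n}. \tag{12}$$

The right side, which occurs in [6] as a one-sided limit, exceeds $1/2$ when $\varphi_n(\alpha):=(1-\alpha)^n(2+n\alpha)>1$. Each $\varphi_n$ is decreasing on $[0,1]$, and

$$\varphi_2(0.4)=1.008,\qquad \varphi_3(0.29)>1.02,\qquad \varphi_n(1/n)\ge3(5/6)^6>1\quad(n\ge6).$$

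Fix $a$ and let $p\downarrow1/2$. Then $t\to2/a-1$, and $\alpha\to a/2$ for both values of $V$. So eventually $P_N>1/2$ for both values, provided some $n$ satisfies $a>2/(n+1)$ and $\varphi_n(a/2)>1$. The cases $n\ge6$, $n=3$ and $n=2$ cover, respectively,

$$(0,1/3],\qquad(1/2,\,0.58],\qquad(2/3,\,0.8].$$

These intervals have total length greater than $0.54$, so Fatou's lemma completes the proof. ☐

At the arrival probabilities in Proposition 4, a good item is more likely to be rejected forever than to be adopted.

## V. Conclusions and Future Work

The cascade formulas of [1] follow from the fact that consecutive purchases are confined to consecutive windows. The resulting identity (2) gives the cascade probability and the expected time for every positive arrival probability, and its sums become geometric series when $y$ is rational. The windows lie end to end because the non-cascading interval is exactly two purchase steps wide. In a wider interval, such as the one that arises when purchase records are themselves noisy, the windows overlap and the order of the $T_j$ becomes a real constraint. It would be interesting to find a comparably short treatment of that case.

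## References

[1] T. N. Le, V. G. Subramanian, and R. A. Berry, "Bayesian learning with random arrivals," *Proc. IEEE ISIT*, 2018.

[2] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *J. Polit. Econ.*, vol. 100, no. 5, pp. 992–1026, 1992.

[3] A. V. Banerjee, "A simple model of herd behavior," *Quart. J. Econ.*, vol. 107, no. 3, pp. 797–817, 1992.

[4] H. Herrera and J. Hörner, "Biased social learning," Cowles Foundation Discussion Paper 1738, 2009.

[5] T. N. Le, V. G. Subramanian, and R. A. Berry, *Learning From Randomly Arriving Agents*, extended version of [1], cited here as described in [1]. https://archive.org/details/randomly_arriving_agents

[6] P. Poojary and R. Berry, "Observational learning with fake agents," *Proc. IEEE ISIT*, pp. 1373–1378, 2020; arXiv:2005.05518. Our comparisons refer to this conference version.

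[7] S. Wu, P. Poojary, and R. Berry, "Observational learning with a budget," arXiv:2504.19396, 2025.

[8] C. Krattenthaler, "Lattice path enumeration," arXiv:1503.05930, 2015.

[9] A. Wald, "On cumulative sums of random variables," *Ann. Math. Statist.*, vol. 15, no. 3, pp. 283–296, 1944.
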